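\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\capa}{cap}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[description]{font=\normalfont\itshape,labelindent=2em}

\begin{document}

\title[Summing matrix series with branch points]{Summing matrix series with branch points\\ by the vector $\varepsilon$-algorithm}
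\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Lee, and Lim left open the problem of adapting nonlinear methods, such as Wynn's vector $\varepsilon$-algorithm, to matrix series. We give a convergence theory for the diagonal approximants of this algorithm. It covers matrix power series with a positive radius of convergence whose singularities, on all sheets, lie in a compact set of capacity zero. Algebraic, holonomic, and Baker--Campbell--Hausdorff series are examples. If the sum is single-valued, the approximants converge in capacity faster than geometrically. If it is multivalued, then for almost every weighting of the Frobenius inner product, and for every weighting when the cuts are real, they converge in capacity off the cuts of minimal capacity, at exactly the rate in Stahl's theorem for scalar Pad\'e approximants. In the multivalued case, and for the same weightings, we also remove the exceptional set on the real axis: applied to short windows of consecutive partial sums, the method converges at least at that rate at \emph{every} real point off the cuts, without being told where the singularities are. Finally, we show that the true matrix inverse cannot replace Wynn's vector inverse. There is an explicit $2\times2$ series whose diagonal matrix Pad\'e approximants all exist and converge, at every finite point off the cut, to a wrong value.
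\end{abstract}

\subjclass{15A16, 30E10, 40G10, 41A21, 65B10, 65F60}
\keywords{divergent matrix series, vector $\varepsilon$-algorithm, Stahl's theorem, spurious poles, matrix Pad\'e approximation, matrix functions}

\maketitle

\section{Introduction}\label{sec:intro}

The first three partial sums of $1+2+4+\dotsb$ are $1,3,7$. Aitken's formula turns them into
\[
\frac{1\cdot 7-3^2}{1-2\cdot 3+7}=-1,
\]
the value of $(1-x)^{-1}$ at $x=2$. No average with positive weights could have done so. The best-known extension of this nonlinear device is Wynn's \emph{$\varepsilon$-algorithm}, which starts from the partial sums $S_n=A_0+\dots+A_n$ and fills a table by the rule
\begin{equation}\label{eq:wynn}
\varepsilon_{-1}^{(n)}=0,\qquad \varepsilon_0^{(n)}=S_n,\qquad
\varepsilon_{j+1}^{(n)}=\varepsilon_{j-1}^{(n+1)}+\bigl(\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}\bigr)^{-1}.
\end{equation}
The proposed sum is the limit of the \emph{diagonal} $\varepsilon_{2k}^{(0)}$ as $k\to\infty$.

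For scalars we know why this works. The diagonal entries are the values at $z=1$ of the diagonal Pad\'e approximants to $F(z)=\sum_{n=0}^\infty A_nz^{-n}$. Suppose $F$ is analytic at infinity and its singularities form a set of capacity zero. If $F$ is single-valued, the approximants converge in capacity by the Nuttall--Pommerenke theorem \cite{Nuttall70,Pommerenke}. If $F$ has branch points, Stahl's theorem \cite{Stahl97} says that they select a system of cuts $K$ of minimal capacity and converge in capacity off $K$, with error $e^{-2kg(z)+o(k)}$, where $g$ is the Green function of the complement of $K$. The words ``in capacity'' cannot be dropped, because the approximants may have spurious poles away from $K$. So even for scalars these theorems do not say that a given series is summed.

Wang, Lee, and Lim \cite{WLL} extended the linear methods of Abel, Borel, Ces\`aro, Euler, and others to matrix series. They observed that their results give no rates of convergence, and they named the adaptation of nonlinear methods, the vector $\varepsilon$-algorithm among them, as an open problem. For matrices, the inverse in \eqref{eq:wynn} has two natural meanings, both going back to Wynn \cite{Wynn62}. The \emph{matrix} $\varepsilon$-algorithm uses the matrix inverse. The \emph{vector} $\varepsilon$-algorithm uses $A/\norm{A}^2$, with a Frobenius norm. Our goal is to find out whether either one sums series with branch points, and how fast.

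As an illustration, take the series
\[
X-\frac{X^2}{2}+\frac{X^3}{3}-\dotsb
\]
for $\log(I+X)$, where $X$ is any matrix, diagonalizable or not, with nonnegative eigenvalues of which the largest is $150$. The methods compare as follows:
\begin{description}
\item[conventional, Ces\`aro, Abel] the series is not summable;
\item[Borel] it is summable, by way of an infinite series and an improper integral;
\item[Euler] it is summable, and the best scalar parameter gives a convergence factor of $75/76\approx0.987$ per term;
\item[vector $\varepsilon$-algorithm with windows] it is summable, with a bound on the factor per term as close as we like to $(\sqrt{151}-1)/(\sqrt{151}+1)\approx0.849$.
\end{description}
The last method thus gains digits about twelve times as fast as the best Euler method, and it needs no information about the spectrum.

Our results are not confined to series in the powers of one matrix. They hold for what we call \emph{Stahl series}: those for which $F$ is analytic at infinity and can be continued along every path that avoids some compact set of capacity zero. Such a series is \emph{branched} if the continuation is multivalued. We state the results for rational approximants that always exist and that agree with \eqref{eq:wynn} whenever it meets no division by zero.

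\subsection*{Convergence in capacity}
In Section~\ref{sec:cap} we extend both classical theorems to the vector $\varepsilon$-algorithm.
\begin{enumerate}[\normalfont(i)]
\item For a branched Stahl series, the error is $e^{-2kg(z)+o(k)}$ in capacity off the cuts (Theorem~\ref{thm:stahl}). This holds for almost every choice of positive weights in the Frobenius norm, and for every choice if the cuts are real. Some condition on the weights is necessary for this formula.
\item For an unbranched Stahl series and any weights, the convergence in capacity is faster than geometric (Theorem~\ref{thm:np}).
\end{enumerate}

\subsection*{Summability at a given point}
In Sections~\ref{sec:point} and~\ref{sec:fail} we turn to pointwise limits.
\begin{enumerate}[\normalfont(i),resume]
\item Under the hypotheses of (i), replace $S_n$ in \eqref{eq:wynn} by a window $(S_n,\tau S_{n+1},\dots,\tau^\ell S_{n+\ell})$, with $\tau$ smaller than the radius of convergence of $\sum_nA_nx^n$. Then windows of a length $\ell=o(k)$ suffice to make the error at most $e^{-2kg(x)+o(k)}$, locally uniformly on the real axis off the cuts (Theorem~\ref{thm:point}). The choice $\ell=\lceil\eta k\rceil$ works for any $\eta>0$, and $\tau$ can be read off the terms. This removes the real spurious poles even for scalar series.
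\item With the matrix inverse, Stahl's theorem is false. We give a real symmetric $2\times2$ Stahl series, with one real cut and an invertible jump across it, whose diagonal matrix Pad\'e approximants converge to a function that differs from $F$ at every finite point off the cut (Theorem~\ref{thm:fail}).
\end{enumerate}
The last item may come as a surprise, since the matrix inverse looks like the more natural choice. The advantage of the vector inverse is that a real vector $x$ is small whenever $x\cdot x$ is small, whereas a matrix with a small determinant need not be.

\subsection*{Earlier work}
McLeod \cite{McLeod} proved that the vector $\varepsilon$-algorithm is exact on sequences satisfying a real linear recurrence. Graves-Morris and Jenkins \cite{GM83,GMJ} identified its entries with generalized inverse Pad\'e approximants, which Gu \cite{Gu} studied for matrices with the Frobenius inner product. The closest convergence theorems that we know are those of Graves-Morris and Saff \cite{GMS} and Roberts \cite{Roberts}. They concern a fixed column of the table and a function meromorphic in a disc. See \cite{Jbilou,Saad} for recent surveys. We know of no earlier theorem of Stahl's type for the diagonal. Matrix Pad\'e approximants are known to converge for positive definite matrix measures \cite{Duran}. A different, numerical, approach to spurious poles is in \cite{GGT}.

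We use Stahl's geometric theory of the cuts \cite{Stahl85,Stahl12}, but not the arguments with non-Hermitian orthogonal polynomials in \cite{Stahl97,GR}. The idea of continuing the remainder to a second sheet is Nuttall's \cite{Nuttall84}, and potential theory on such sheets is used for Hermite--Pad\'e approximants in \cite{KPSC}. Our change of variables across a cut is a relative of the factorization of the jump in the Riemann--Hilbert method \cite{AY}.

\section{Conventions and notations}\label{sec:notations}

We identify $\mathbb{C}^{d\times d}$ with $\mathbb{R}^m$, $m=2d^2$, by listing the real and imaginary parts of the entries. For real matrices one may take $m=d^2$. Given \emph{weights} $\omega\in(0,\infty)^m$, we write
\[
x\cdot y\coloneqq\sum_{i=1}^m\omega_ix_iy_i,\qquad \norm{x}\coloneqq(x\cdot\bar x)^{1/2},\qquad x,y\in\mathbb{C}^m.
\]
Unit weights give the Frobenius norm. Note that the dot product is bilinear, so $\abs{x\cdot x}\le\norm{x}^2$, with equality for real $x$. On a direct sum of copies of $\mathbb{C}^m$ we add the dot products of the blocks.

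For a series $A_\bullet=(A_n)_{n=0}^\infty$ in $\mathbb{R}^m$ with partial sums $S_n$, set
\[
r_0\coloneqq\limsup_{n\to\infty}\norm{A_n}^{1/n},\qquad F(z)\coloneqq\sum_{n=0}^\infty A_nz^{-n}.
\]
We always assume $r_0<\infty$. The \emph{generating function} $F$ is analytic for $\abs{z}>r_0$ and takes values in $\mathbb{C}^m$. For real $z$ it takes values in $\mathbb{R}^m$, and we read these as matrices. The sum that we are after is the value at $z=1$ of a continuation of $F$.

We write $\Chat$ for the Riemann sphere and $\capa$ for logarithmic capacity. A set of capacity zero is \emph{polar}. We say that $u_k\to u$ \emph{in capacity} in a domain $\Omega$ if $\capa\{z\in L:\abs{u_k(z)-u(z)}>\delta\}\to0$ for every $\delta>0$ and every compact $L\subseteq\Omega\cap\mathbb{C}$. We count the constant $-\infty$ as subharmonic, so that $\log\norm{f}$ is subharmonic for every analytic vector function $f$. We need three standard facts; see \cite[Theorem~4.1.9]{Hormander} for the first and \cite{Ransford} for the others.
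\begin{enumerate}[label=\normalfont(P\arabic*)]
\item\label{P1} A sequence of subharmonic functions on a domain that is locally uniformly bounded above has a subsequence $u_k$ that converges either locally uniformly to $u\equiv-\infty$, or in $\Lloc$ to a subharmonic function $u$. In both cases we call $u$ its \emph{limit}, and $\limsup_k\max_Lu_k\le\max_Lu$ for every compact $L$.
\item\label{P2} A function that is subharmonic and bounded above on the complement of a closed polar set in $\mathbb{C}$ is constant.
\item\label{P3} For each $r>0$ there is a positive continuous function $\chi$ on $\abs{z}>r$ such that every subharmonic $u\le0$ on $\abs{z}>r$ satisfies $u\le\chi\max_{[2r,3r]}u$. This is the two-constants theorem.
\end{enumerate}
The next lemma is also standard.

\begin{lemma}\label{lem:cap}
If $u_k$ is subharmonic and $u_k\to0$ in $\Lloc(\Omega)$, then $u_k\to0$ in capacity in $\Omega$.
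\end{lemma}
\begin{proof}
Take an open set $V\supseteq L$ with compact closure in $\Omega\cap\mathbb{C}$. On $V$ write $u_k=h_k+p_k$, where $h_k$ is harmonic, $p_k(z)=\int_V\log\abs{z-t}\,d\mu_k(t)$, and $\mu_k$ is the Riesz measure of $u_k$. Since $\mu_k(V)\to0$, we have $p_k\to0$ in $L^1(V)$ and $p_k\le o(1)$ on $V$. Hence $h_k\to0$ uniformly on $L$. If $p_k\le-\delta$ on a nonpolar compact set $Z$, then integrating against the equilibrium measure of $Z$ and using Frostman's theorem gives $\mu_k(V)\log\capa Z\le-\delta$. So the capacity of $\{p_k\le-\delta\}$ tends to zero.
\end{proof}

\section{Nonlinear summation methods}\label{sec:methods}

\subsection{Vector $\varepsilon$-algorithm}

This is the recursion \eqref{eq:wynn} with $x^{-1}\coloneqq x/(x\cdot x)$. It is convenient to describe its diagonal by linear conditions.

\begin{definition}\label{def:triple}
A \emph{triple of order $k$} for $F$ consists of polynomials $q\not\equiv0$, $p$, $s$ of degree at most $2k$, with coefficients in $\mathbb{R}$, $\mathbb{R}^m$, $\mathbb{R}$ respectively, such that as $z\to\infty$,
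\begin{equation}\label{eq:RT}
R\coloneqq qF-p=O(z^{-1}),\qquad T\coloneqq q\,F\cdot F-2p\cdot F+s=O(z^{-2k-1}).
\end{equation}
We call $F_k\coloneqq p/q$ the $k$th \emph{approximant} of $F$.
\end{definition}

\begin{lemma}\label{lem:triple}
Triples of every order exist. The approximant $F_k$ does not depend on the triple and is determined by $A_0,\dots,A_{2k}$. Every triple satisfies
\begin{equation}\label{eq:null}
qT=R\cdot R.
\end{equation}
\end{lemma}
\begin{proof}
Given $q$, let $p$ and $s$ be the polynomial parts of $qF$ and $2p\cdot F-qF\cdot F$. Then \eqref{eq:RT} amounts to $2k$ homogeneous linear equations in the $2k+1$ coefficients of $q$, so a triple exists. For two triples,
\[
qs'+q's-2p\cdot p'=qT'+q'T-2R\cdot R'.
\]
The left side is a polynomial and the right side is $O(z^{-1})$, so both vanish. Taking the triples equal gives \eqref{eq:null} and $qs=p\cdot p$. Therefore
\[
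(q'p-qp')\cdot(q'p-qp')=qq'(qs'+q's-2p\cdot p')=0,
\]
and $q'p=qp'$ since the coefficients are real. Finally, adding a term $O(z^{-2k-1})$ to $F$ changes $R$ by $O(z^{-1})$ and $T$ by $O(z^{-2k-2})$, so it does not change the triples.
\end{proof}

The identification theorem of Graves-Morris and Jenkins \cite{GM83,GMJ} says the following. If \eqref{eq:wynn} produces $\varepsilon_{2k}^{(0)}$ without division by zero, then $\varepsilon_{2k}^{(0)}$ is the value at $x=1$ of a real rational function $\hat p/\hat q$ with $\deg\hat p\le\deg\hat q=2k$, $\hat q(0)\ne0$, $\hat q$ dividing $\hat p\cdot\hat p$, and $\hat q(x)\sum_nA_nx^n-\hat p(x)=O(x^{2k+1})$. Reversing the coefficients of $\hat q$, $\hat p$, and $\hat p\cdot\hat p/\hat q$ gives a triple, so in this case
\begin{equation}\label{eq:ident}
\varepsilon_{2k}^{(0)}=F_k(1).
\end{equation}
By scaling, the same recursion applied to $\sum_nA_nx^{-n}$ gives $F_k(x)$ for real $x\ne0$. When $m=1$, $F_k$ is the usual diagonal Pad\'e approximant $P/Q$, with triple $(Q^2,PQ,P^2)$.

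\subsection{Windowed $\varepsilon$-algorithm}

Let $\ell\ge0$ be an integer and let $\tau>0$. The \emph{windows}
\[
\mathbf{S}_n\coloneqq(S_n,\tau S_{n+1},\dots,\tau^\ell S_{n+\ell})\in(\mathbb{R}^m)^{\ell+1}
\]
are the partial sums of a series whose generating function is
\[
\mathbf{F}=(F^{[0]},\tau F^{[1]},\dots,\tau^\ell F^{[\ell]}),\qquad F^{[j]}(z)\coloneqq S_j+\sum_{n=1}^\infty A_{n+j}z^{-n}.
\]
Note that $F^{[0]}=F$ and that $F^{[j]}-z^jF$ is a polynomial.

\begin{definition}\label{def:window}
The \emph{windowed approximant} $F_{k,\ell}$ is the first block of the $k$th approximant of $\mathbf{F}$. It also depends on $\tau$. For $\eta>0$, the series $A_\bullet$ is \emph{$(\varepsilon,\eta)$-summable} to $S$ if $F_{k,\ell_k}(1)\to S$ when we take
\begin{equation}\label{eq:choice}
\ell_k=\lceil\eta k\rceil,\qquad \tau=\tau_k=\Bigl(1+\max_{1\le n\le2k}\norm{A_n}^{1/n}\Bigr)^{-1}.
\end{equation}
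\end{definition}
Thus $F_{k,0}=F_k$, and $F_{k,\ell}$ uses only $A_0,\dots,A_{2k+\ell}$. The numbers $\tau_k$ decrease to a positive limit smaller than $1/r_0$.

\subsection{Stahl series}

\begin{definition}\label{def:stahl}
We call $A_\bullet$ a \emph{Stahl series} if there is a compact polar set $\Sigma\subseteq\Chat$ such that $F$ continues analytically along every path in $\Chat\setminus\Sigma$ that starts in $\abs{z}>r_0$. It is \emph{unbranched} if the continuation is single-valued, and \emph{branched} otherwise.
\end{definition}

If the entries of $\sum_nA_nx^n$ are algebraic, or satisfy linear differential equations with polynomial coefficients, then $\Sigma$ may be taken finite. This covers the Taylor series of $f(xX)$ for any matrix $X$ and any such $f$ analytic at $0$, as well as the perturbation series for a spectral projection of $X+xY$. The Baker--Campbell--Hausdorff series of $\log(e^{xX}e^{xY})$ is a Stahl series with countable $\Sigma$, because the spectral decomposition of an entire matrix function continues along every path avoiding a discrete set \cite[Chapter~II]{Kato}.

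We will use the following geometric theorem of Stahl \cite{Stahl85,Stahl97,Stahl12}. Let $\varphi$ be a multivalued scalar function with the continuation property in Definition~\ref{def:stahl}. Consider the compact sets in $\mathbb{C}$ with connected complement off which $\varphi$ is single-valued and meromorphic. Among those of least capacity there is a smallest one, $K_0$. It has positive capacity and lies in every convex set of the family. Away from a compact polar subset, $K_0$ is locally an analytic arc, on whose two sides the Green function of $\Chat\setminus K_0$ has equal normal derivatives.

\begin{proposition}[Cuts of a matrix series]\label{prop:cuts}
Let $A_\bullet$ be a branched Stahl series. There are a compact set $K\subseteq\mathbb{C}$ of positive capacity and a compact polar set $E\subseteq K$ with the following properties, where $D\coloneqq\Chat\setminus K$ and $g$ is the Green function of $D$ with pole at infinity.
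\begin{enumerate}[label=\normalfont(S\arabic*)]
\item\label{S1} $D$ is a domain to which $F$ extends as a single-valued analytic function, and no such domain has a complement of smaller capacity. It is symmetric about $\mathbb{R}$.
\item\label{S2} Each point of $K\setminus E$ has arbitrarily small connected neighborhoods $U$ that $K$ divides along an analytic arc into two domains $U_+$ and $U_-$. The restriction of $F$ to $U_\pm$ extends to an analytic function $F_\pm$ on $U$, and the \emph{jump} $w\coloneqq F_+-F_-$ is not identically zero.
\item\label{S3} The function $h$ equal to $\pm g$ on $U_\pm$ and to $0$ on $K\cap U$ is harmonic on $U$.
\item\label{S4} $K$ lies in every compact convex set off which $F$ extends analytically. In particular, $\abs{z}\le r_0$ on $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may take $\Sigma$ symmetric about $\mathbb{R}$. At a base point, $F$ has countably many branches. The real linear functionals that fail to distinguish two given branches form a proper subspace, so some real linear combination $\varphi$ of the coordinates of $F$ distinguishes all of them. Then $F$ is single-valued on a subdomain of $\Chat\setminus\Sigma$ exactly when $\varphi$ is.

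Let $K_0$ be Stahl's set for $\varphi$. It is symmetric by uniqueness. Let $K_1$ be the smallest compact convex set off which $F$ extends analytically, and put $K=K_0\cup(\Sigma\cap K_1)$. Let $E$ be the union of $\Sigma\cap K$ and the exceptional polar subset of $K_0$. Since $K_0\subseteq K_1$, and a closed polar set affects neither connectedness nor the Green function, we obtain \ref{S1} and \ref{S4}. The extensions in \ref{S2} exist by the monodromy theorem. If $w\equiv0$, then $K_0\cap U$ could be removed from $K_0$, contrary to minimality. Property \ref{S3} restates the equality of normal derivatives.
\end{proof}

From now on $F$ denotes the branch in $D$. By symmetry it is real on $D\cap\mathbb{R}$.

\begin{definition}
The weights $\omega$ are \emph{admissible} for a branched Stahl series if $w\cdot w\not\equiv0$ for every jump $w$ in \ref{S2}.
\end{definition}

\begin{lemma}\label{lem:adm}
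For a branched Stahl series, all weights outside a countable union of hyperplanes are admissible. If $K\setminus E\subseteq\mathbb{R}$, then all weights are admissible.
\end{lemma}
\begin{proof}
Countably many sets $U$ cover $K\setminus E$. For each, $\sum_i\omega_iw_i^2\equiv0$ is a nontrivial linear condition on $\omega$. On a real arc, $F_-=\overline{F_+}$ and so $w\cdot w=-4\norm{\im F_+}^2=-\norm{w}^2$.
\end{proof}

\section{Convergence in capacity}\label{sec:cap}

\subsection{Branched series}

\begin{theorem}[Stahl's theorem for the vector $\varepsilon$-algorithm]\label{thm:stahl}
Let $A_\bullet$ be a branched Stahl series and let the weights be admissible. Then
\[
\norm{F(z)-F_k(z)}^{1/(2k)}\to e^{-g(z)}\quad\text{in capacity in }D.
\]
\end{theorem}

We will prove the main estimate for all window lengths at once, since Section~\ref{sec:point} needs it in that form. Fix numbers
\[
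0<\underline\tau\le\overline\tau<1/r_0,\qquad r_0<r<1/\overline\tau.
\]
For each $k\ge1$ choose any $\ell\ge0$, any $\tau\in[\underline\tau,\overline\tau]$, and any triple $(q,p,s)$ of order $k$ for $\mathbf{F}$, with remainders $R,T$ as in \eqref{eq:RT}. Define
\begin{equation}\label{eq:abc}
a\coloneqq\log\abs{q}-2kg,\qquad b\coloneqq\log\norm{R},\qquad c\coloneqq\log\abs{T}+2kg.
\end{equation}
These are subharmonic in $D\cap\mathbb{C}$ and bounded above near infinity, so they extend subharmonically to $D$. By \eqref{eq:null},
\begin{equation}\label{eq:convex}
a+c\le2b\quad\text{on }D\cap\mathbb{C},\qquad a+c=2b\quad\text{on }D\cap\mathbb{R}.
\end{equation}
We multiply the triple by a positive constant so that
\begin{equation}\label{eq:normal}
\max_{\abs{z}=r}\max(a,b,c)=0.
\end{equation}
By the maximum principle, $a,b,c\le0$ for $\abs{z}\ge r$.

\begin{lemma}\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:stahl}, and for every sequence of choices as above, each of $a/k$, $b/k$, $c/k$ tends to $0$ in $\Lloc(D)$.
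\end{lemma}
\begin{proof}
Throughout, $C$ denotes constants independent of $k$, $\ell$, $\tau$, and the triple. The zeros of $w\cdot w$ form a discrete, relatively closed subset of $K\setminus E$. We add them to $E$, which remains compact and polar.

\emph{Step 1: a crude upper bound.} The function
\[
G\coloneqq(F,\tau zF,\dots,\tau^\ell z^\ell F)
\]
differs from $\mathbf{F}$ by a polynomial. Hence there are polynomials $\tilde p,\tilde s$ with
\begin{equation}\label{eq:RG}
R=qG-\tilde p,\qquad T=q\,G\cdot G-2\tilde p\cdot G+\tilde s.
\end{equation}
Since $\overline\tau r<1$, we have $\norm{G}\le C\norm{F}$ for $\abs{z}\le r$. On the circle $\abs{z}=r$, \eqref{eq:normal} and \eqref{eq:RG} bound $q$, $\tilde p$, and $\tilde s$ by $e^{Ck}$. The same bound then holds inside the circle. As $g$ is bounded on bounded sets,
\begin{equation}\label{eq:crude}
\max(a,b,c)\le Ck+2\log(1+\norm{F(z)}),\qquad z\in D,\ \abs{z}\le r.
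\end{equation}
By \ref{P1}, every subsequence has a further subsequence along which $a/k$, $b/k$, $c/k$ have limits $\alpha,\beta,\gamma$. It suffices to show that these limits vanish. The limit of $\max(a,b,c)/k$ is $u\coloneqq\max(\alpha,\beta,\gamma)$. By \eqref{eq:crude}, $u$ is bounded above on all of $D$. By \eqref{eq:normal} and \ref{P1},
\begin{equation}\label{eq:u}
u\le0\ \text{ for }\abs{z}>r,\qquad \max_{\abs{z}=r}u\ge0.
\end{equation}

\emph{Step 2: crossing a cut.} Take a point of $K\setminus E$ and a small neighborhood $U\subseteq\{\abs{z}<r\}$ as in \ref{S2}. Using $F_\pm$ in place of $F$ in \eqref{eq:RG} defines analytic functions $G_\pm,R_\pm,T_\pm$ on $U$. The jump $J\coloneqq G_+-G_-$ satisfies
\[
J\cdot J=(w\cdot w)\,\frac{1-(\tau z)^{2\ell+2}}{1-(\tau z)^2}.
\]
So if $U$ is small enough, then $G_\pm$, $J$, $1/(J\cdot J)$, and $J^{-1}=J/(J\cdot J)$ are all bounded by $C$ on $U$. From \eqref{eq:RG},
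\begin{equation}\label{eq:jump}
R_+-R_-=qJ,\qquad T_+-T_-=(R_++R_-)\cdot J,
\end{equation}
and consequently
\begin{equation}\label{eq:other}
T_\mp=T_\pm\mp2R_\pm\cdot J+q\,J\cdot J.
\end{equation}
Put $M_\pm\coloneqq R_\pm\mp T_\pm J^{-1}$. By \eqref{eq:jump}, $M_+-M_-$ is a scalar multiple of $J$, and $(M_++M_-)\cdot J=0$. Hence $M_\mp=M_\pm-2(M_\pm\cdot J)J^{-1}$, and so $\norm{M_\mp}\le C\norm{M_\pm}$. Now define on $U$
\[
t_\pm\coloneqq\abs{T_\pm}e^{\pm2kh},\qquad N\coloneqq\max(t_+,t_-,\norm{M_+}).
\]
By \ref{S3}, $\log t_\pm$ and $\log N$ are subharmonic on the whole of $U$. By the bounds on $q,\tilde p,\tilde s$, they are at most $Ck$.

On $U_\pm$ we have $R=R_\pm$, $T=T_\pm$, and $\pm h=g>0$. So the definition of $M_\pm$ and \eqref{eq:other} give, on $U_\pm$,
\begin{gather}
t_\pm=e^c,\qquad \bigl\lvert\norm{M_\pm}-e^b\bigr\rvert\le Ce^c,\label{eq:glue1}\\
\bigl\lvert t_\mp-\abs{J\cdot J}e^a\bigr\rvert\le Ce^{-2kg}(e^b+e^c).\label{eq:glue2}
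\end{gather}
These show that $N\le Ce^{\max(a,b,c)}$. They also show, in turn, that $e^c\le N$, $e^b\le CN$, and $e^a\le CN$. Thus
\begin{equation}\label{eq:equiv}
\abs{\log N-\max(a,b,c)}\le C\quad\text{on }U\setminus K.
\end{equation}

\emph{Step 3: the maximum is constant.} By \ref{P1}, $k^{-1}\log N$ has a subharmonic limit on $U$ along a subsequence. By \eqref{eq:equiv}, this limit equals $u$ on $U\setminus K$. Arcs have zero area, and subharmonic functions that agree almost everywhere are equal, so these local extensions of $u$ agree on overlaps. Hence $u$ extends to a subharmonic function on $\Chat\setminus E$ that is bounded above. By \ref{P2} it is constant, and by \eqref{eq:u} it is $0$. By the maximum principle, each of $\alpha,\beta,\gamma$ is therefore either identically zero or negative throughout $D$, and at least one is identically zero.

\emph{Step 4: $\alpha\equiv0$ if and only if $\gamma\equiv0$.} Since $K$ is not polar, there is at least one neighborhood $U$ as in Step~2. Let $\theta$ be the limit of $k^{-1}\log t_+$ on $U$ along a further subsequence. Then $\theta\le0$ because $t_+\le N$. On $U_+$ we have $\theta=\gamma$ by \eqref{eq:glue1}. On $U_-$, \eqref{eq:glue2} and $\beta,\gamma\le0$ give
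\[
\theta\le\max(\alpha,-2g),\qquad \alpha\le\max(\theta,-2g).
\]
Since $g>0$ there, $\theta$ vanishes on $U_-$ if and only if $\alpha$ does. By the maximum principle on $U$, $\theta$ vanishes on $U_-$ if and only if it vanishes on $U_+$. This proves the claim.

\emph{Step 5: the real axis.} Suppose that $\alpha$ and $\gamma$ are negative. Then $\beta\equiv0$ by Step~3. By upper semicontinuity, $\alpha$ and $\gamma$ have negative maxima on $[2r,3r]$. So \ref{P1} and the equality in \eqref{eq:convex} give a $\delta>0$ such that $b\le-\delta k$ on $[2r,3r]$ for large $k$. By \ref{P3}, $\beta\le-\delta\chi<0$ for $\abs{z}>r$, a contradiction. Hence $\alpha\equiv\gamma\equiv0$, and the inequality in \eqref{eq:convex} gives $\beta\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stahl}]
Take $\ell=0$. Away from the zeros of $q$,
\[
\frac{1}{2k}\log\norm{F-F_k}=\frac{b-a}{2k}-g.
\]
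Let $L\subseteq D\cap\mathbb{C}$ be compact and let $\delta>0$. By Lemma~\ref{lem:main} and \ref{P1}, $a,b\le\delta k$ on $L$ for large $k$. By Lemma~\ref{lem:cap}, $a+b\ge-\delta k$ on $L$ outside a set whose capacity tends to zero. Outside that set, $\abs{b-a}\le3\delta k$.
\end{proof}

Admissibility cannot be omitted from Theorem~\ref{thm:stahl}. Take $d=1$, equal weights on $\mathbb{C}=\mathbb{R}^2$, and the series of $(1-i/z)^{1/2}$, so that $K=[-i,i]$. If $P/Q$ is the complex Pad\'e approximant, then the polynomials equal to $\abs{Q}^2$, $P\overline{Q}$, $\abs{P}^2$ on $\mathbb{R}$ form a triple. So the rate on the real axis is given by the Green function for the smaller cut $[0,i]$.

\subsection{Unbranched series}

Here $F$ is single-valued and analytic off a compact polar set $K\subseteq\{\abs{z}\le r_0\}$. We again write $D=\Chat\setminus K$.

\begin{theorem}[Nuttall--Pommerenke theorem for the vector $\varepsilon$-algorithm]\label{thm:np}
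For an unbranched Stahl series and any weights, $\norm{F-F_k}^{1/k}\to0$ in capacity in $D$.
\end{theorem}
\begin{proof}
Given a compact $L\subseteq D\cap\mathbb{C}$, choose $r>r_0$ with $L\subseteq\{\abs{z}\le r\}$. Scale the triple so that the maximum of $\max(\abs{q},\norm{R},\abs{T})$ on $\abs{z}=r$ is $1$. As in Step~1 above, $q,p,s$ are bounded on $\abs{z}\le r$ independently of $k$. For $\abs{z}\ge r$,
\[
\abs{q}\le(\abs{z}/r)^{2k},\qquad \norm{R}\le1,\qquad \abs{T}\le(r/\abs{z})^{2k}.
\]
Thus $R$ and $T$ are locally uniformly bounded in $D$. Any subsequential limit of $k^{-1}\log\abs{T}$ is at most $0$, hence constant by \ref{P2}. The bound for $\abs{z}\ge r$ forces it to be $-\infty$. So $\abs{T}^{1/k}\to0$ locally uniformly in $D$.

On $[2r,3r]$ we have $\norm{R}^2=qT$, so $\norm{R}^{1/k}\to0$ there uniformly. By \ref{P3} and \ref{P1}, $\norm{R}^{1/k}\to0$ locally uniformly in $D$. In particular, $\max_{\abs{z}=r}\abs{q}=1$ for large $k$.

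Let $z_1,\dots,z_n$ be the zeros of $q$ of modulus at most $2r$. Each other linear factor of $q$ varies in modulus by a factor of at most $3$ on $\abs{z}\le r$. Hence
\[
\abs{q(z)}\ge3^{n-2k}\prod_{i=1}^n\frac{\abs{z-z_i}}{3r},\qquad\abs{z}\le r.
\]
For $0<\delta<1/3$, the subset of this disc where $\abs{q}\le\delta^{2k}$ is therefore empty or contained in the lemniscate $\prod_i\abs{z-z_i}\le(3r\delta)^n$, whose capacity is $3r\delta$. On the rest of $L$, $\norm{F-F_k}^{1/k}\le\delta^{-2}\norm{R}^{1/k}\to0$ uniformly.
\end{proof}

\section{Pointwise summability}\label{sec:point}

Theorem~\ref{thm:stahl} does not imply convergence at $z=1$. For example, let $A_0=0$ and let $A_{n+1}$ be the $n$th moment of Lebesgue measure on $K=[-1,0]\cup[2,3]$. The poles of $F_k$ are the zeros of the $k$th orthogonal polynomial. By symmetry, $F_k$ has a pole at $1\in D$ for every odd $k$. We now show that windows prevent this.

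\begin{theorem}[Pointwise convergence with windows]\label{thm:point}
Let $A_\bullet$ be a branched Stahl series, let the weights be admissible, and let $0<\underline\tau\le\overline\tau<1/r_0$. There are integers $\ell_k^*=o(k)$ with the following property. Suppose that $\ell_k\ge\ell_k^*$ and $\tau=\tau_k\in[\underline\tau,\overline\tau]$ for all large $k$, and let $L\subseteq D\cap\mathbb{R}$ be compact. Then for large $k$, $F_{k,\ell_k}$ has no pole on $L$, and
\[
\norm{F(x)-F_{k,\ell_k}(x)}\le e^{-2kg(x)+o(k)}\quad\text{uniformly for }x\in L.
\]
In particular, if $1\in D$, then $A_\bullet$ is $(\varepsilon,\eta)$-summable to $F(1)$ for every $\eta>0$.
\end{theorem}
\begin{proof}
We keep the notation \eqref{eq:abc} and the normalization \eqref{eq:normal}. Write $R=(R_0,\tau R_1,\dots,\tau^\ell R_\ell)$ and $R_0(z)=\sum_{n\ge1}B_nz^{-n}$. Since $R_j-z^jR_0$ is a polynomial and $R_j=O(z^{-1})$, we have $R_j(z)=\sum_{n\ge1}B_{n+j}z^{-n}$. Hence
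\[
zR_{j-1}(z)-R_j(z)=B_j,\qquad j=1,\dots,\ell,
\]
first near infinity and then throughout $D\cap\mathbb{C}$. With $\mu\coloneqq\max_{1\le j\le\ell}\tau^j\norm{B_j}$, this gives
\begin{equation}\label{eq:lower}
\norm{R(z)}\ge\frac{\mu}{1+\tau\abs{z}}\quad\text{for every }z\in D\cap\mathbb{C}.
\end{equation}

We next bound $\mu$ from below. Since $\norm{R_0}\le1$ on $\abs{z}=r$, Cauchy's estimate gives $\norm{B_n}\le r^n$. Put $\sigma\coloneqq\overline\tau r<1$. For $\abs{z}\ge2/\underline\tau$ and any integer $1\le i\le\ell$,
\begin{equation}\label{eq:upper}
\norm{R(z)}\le\sum_{n=1}^\infty2^{-n}\sum_{j=0}^\ell\tau^{n+j}\norm{B_{n+j}}
\le\sum_{n=1}^\infty\tau^n\norm{B_n}\le i\mu+\frac{\sigma^{i+1}}{1-\sigma}.
\end{equation}
On the other hand, there are positive numbers $\delta_k\to0$, independent of $\ell$, $\tau$, and the triple, such that for large $k$,
\begin{equation}\label{eq:somewhere}
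\sup_{\abs{z}\ge2/\underline\tau}\norm{R(z)}\ge e^{-k\delta_k}.
\end{equation}
Otherwise, for some $\delta>0$ and some sequence of choices, we would have $b/k\le-\delta$ on this region for infinitely many $k$, contrary to Lemma~\ref{lem:main}.

Let $\ell_k^*$ be the least $i\ge1$ with $\sigma^{i+1}/(1-\sigma)\le\frac12e^{-k\delta_k}$. Then $\ell_k^*=o(k)$. If $\ell\ge\ell_k^*$, then \eqref{eq:upper} and \eqref{eq:somewhere} give
\[
\mu\ge\frac{e^{-k\delta_k}}{2\ell_k^*}=e^{-o(k)}.
\]
By \eqref{eq:lower}, $b\ge-o(k)$ uniformly on $L$. By Lemma~\ref{lem:main} and \ref{P1}, $b,c\le o(k)$ uniformly on $L$. Since $L$ is real, \eqref{eq:convex} now gives $a=2b-c\ge-o(k)$ on $L$. So $q$ has no zero on $L$, and there
\[
\norm{F-F_{k,\ell}}\le\frac{\norm{R}}{\abs{q}}=e^{b-a-2kg}\le e^{-2kg+o(k)}.
\]
The choices \eqref{eq:choice} satisfy the hypotheses for suitable $\underline\tau$ and $\overline\tau$, which gives the last assertion.
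\end{proof}

The mechanism may be described as follows. A real pole forces the whole vector $R$ to vanish at that point. With windows, this makes the first $\ell$ Laurent coefficients of $R_0$ vanish, so that $R$ is small on an open set. Lemma~\ref{lem:main} forbids this.

Theorem~\ref{thm:point} can also be used for an unbranched Stahl series with $F$ analytic at $1$. Append one coordinate with generating function $\log(1+\delta/z)$, where $\delta>0$. The new series is branched and its cut is $[-\delta,0]$ up to a polar set, so all weights are admissible. Moreover, $g(1)\to\infty$ as $\delta\to0$.

\subsection{Comparison with the Borel and Euler methods}

Suppose $F$ extends analytically to a half-plane $\re z>1-\delta$ with $\delta>0$. This says that the point $1$ lies inside the Borel polygon of $\sum_nA_nx^n$. The series is then Borel summable to the value of this extension at $1$ \cite[Chapter~VIII]{Hardy}. Recall also that for $\rho>0$ the Euler method sums the transformed terms
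\[
\mathcal{E}_n^\rho\coloneqq(1+\rho)^{-n-1}\sum_{j=0}^n\binom{n}{j}\rho^{n-j}A_j.
\]

\begin{corollary}\label{cor:borel}
Let $A_\bullet$ be a branched Stahl series and let the weights be admissible.
\begin{enumerate}[\normalfont(i)]
\item If $F$ extends analytically to $\re z>1-\delta$ for some $\delta>0$, then for every $\eta>0$ the series is $(\varepsilon,\eta)$-summable to its Borel sum, and the convergence is geometric.
\item If $\vartheta\coloneqq\limsup_n\norm{\mathcal{E}_n^\rho}^{1/n}<1$ for some $\rho>0$, then (i) applies and $e^{-g(1)}<\vartheta$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $F$ is analytic off the convex set $\{\abs{z}\le r_0,\ \re z\le1-\delta\}$. By \ref{S4}, this set contains $K$. So $1\in D$ and $F(1)$ is the Borel sum, and Theorem~\ref{thm:point} applies. For (ii), the expansion
\[
\frac{F(z)}{z}=\sum_{n=0}^\infty\Bigl(\frac{1+\rho}{z+\rho}\Bigr)^{n+1}\mathcal{E}_n^\rho
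\]
shows that $F$ is analytic off the disc $\abs{z+\rho}\le(1+\rho)\vartheta$, which therefore contains $K$. The Green function of the exterior of this disc equals $\log(1/\vartheta)$ at $1$. Since $K$ has empty interior, $g(1)$ is strictly larger.
\end{proof}

The windowed method uses about $(2+\eta)k$ terms, so its convergence factor per term is at most $e^{-2g(1)/(2+\eta)}$. For small $\eta$ this is less than $\vartheta$. We now return to the example in the introduction.

\begin{corollary}[Logarithmic and binomial series]\label{cor:log}
Let $X\in\mathbb{C}^{d\times d}$ be a matrix that is not nilpotent and whose eigenvalues all satisfy $\re\lambda>-1$. Let $\nu\in\mathbb{R}\setminus\mathbb{Z}$ and $\eta>0$. For almost all weights, the Taylor series of $\log(I+X)$ and $(I+X)^\nu$ are $(\varepsilon,\eta)$-summable to their principal values. If the eigenvalues lie in a real interval $[\lambda_-,\lambda_+]$ with $-1<\lambda_-\le0\le\lambda_+$, then this holds for all weights, and
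\[
\limsup_{k\to\infty}\norm{F(1)-F_{k,\ell_k}(1)}^{1/(2k)}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa\coloneqq\frac{1+\lambda_+}{1+\lambda_-}.
\]
\end{corollary}
\begin{proof}
By the Jordan decomposition, these are Stahl series with $\Sigma$ consisting of $0$ and the points $-\lambda$, $-\bar\lambda$. They are branched because some $\lambda$ is nonzero. The principal branch of $F$ is analytic off the convex hull of $\Sigma$, which lies in $\re z<1$. Now apply Lemma~\ref{lem:adm}, \ref{S4}, and Theorem~\ref{thm:point}. In the real case $K\subseteq[-\lambda_+,-\lambda_-]$, and the Green function for this interval gives the stated bound.
\end{proof}

\section{Failure of the matrix inverse}\label{sec:fail}

In this section we regard $F$ as a matrix-valued function in the usual way. Suppose the block Hankel matrix $[A_{i+j+1}]_{i,j=0}^{k-1}$ is nonsingular. Then there are matrix polynomials $P_k$ and $Q_k$, where $Q_k$ has degree $k$ and an invertible leading coefficient, such that
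\begin{equation}\label{eq:mpade}
FQ_k-P_k=O(z^{-k-1}).
\end{equation}
They are unique up to a constant right factor, and $P_kQ_k^{-1}$ is the $k$th diagonal \emph{matrix Pad\'e approximant}. It matches the same terms $A_0,\dots,A_{2k}$ that determine $F_k$. These are the approximants associated with \eqref{eq:wynn} when the matrix inverse is used \cite{Wynn63,BGM}.

With the convention that $1/n!=0$ for $n<0$, define a real symmetric $2\times2$ series by
\begin{equation}\label{eq:example}
A_0=0,\qquad A_{n+1}=\biggl[\,\sum_{l=0}^n\binom{n}{l}\frac{1}{(2l-n+i+j)!}\biggr]_{i,j=0}^1,\quad n\ge0.
\end{equation}

\begin{theorem}[Convergence to a wrong sum]\label{thm:fail}
The series \eqref{eq:example} is a branched Stahl series with $K=[-2,2]$, and its jump is an invertible matrix at every point of $(-2,2)$. All its diagonal matrix Pad\'e approximants exist. Writing $z=\zeta+\zeta^{-1}$ with $0<\abs{\zeta}<1$, we have, locally uniformly in $\mathbb{C}\setminus[-2,2]$,
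\[
\lim_{k\to\infty}P_k(z)Q_k(z)^{-1}=F(z)-\Delta(z),\qquad
\Delta(z)\coloneqq\frac{e^{1/\zeta}}{\zeta^{-1}-\zeta}\begin{bmatrix}1&\zeta\\ \zeta&\zeta^2\end{bmatrix}\ne0.
\]
\end{theorem}
\begin{proof}
Put $t=\xi+\xi^{-1}$, $v=v(\xi)=(1,\xi)^\tp$, and
\[
\mathcal{L}(y)\coloneqq\frac{1}{2\pi i}\oint_{\abs{\xi}=1}y(\xi)\,e^{1/\xi}\,\frac{d\xi}{\xi}.
\]
Then $\mathcal{L}(\xi^j)=1/j!$ for every integer $j$, so $A_{n+1}=\mathcal{L}(t^nvv^\tp)$ and
\[
F(z)=\mathcal{L}\Bigl(\frac{vv^\tp}{z-t}\Bigr)=\frac{1}{2\pi}\int_{-2}^2\frac{W(t)}{z-t}\,\frac{dt}{\sqrt{4-t^2}},
\]
where $W(t)=e^{1/\xi}v(\xi)v(\xi)^\tp+e^\xi v(1/\xi)v(1/\xi)^\tp$. This expression is invariant under $\xi\mapsto1/\xi$, so $W$ is an entire function of $t$. Also $\det W(t)=(t^2-4)e^t$. The first assertion follows, with $\Sigma=\{-2,2,\infty\}$.

The map $x\mapsto v^\tp x(t)$ is a bijection from the polynomials of degree at most $k$ with values in $\mathbb{C}^2$ onto the span $\Lambda_k$ of $\xi^{-k},\dots,\xi^{k+1}$. The coefficient of $t^k$ in $x$ consists of the coefficients of $\xi^{-k}$ and $\xi^{k+1}$ in $y=v^\tp x(t)$. Up to a polynomial, $F(z)x(z)$ equals
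\begin{equation}\label{eq:rem}
\mathcal{L}\Bigl(\frac{vy}{z-t}\Bigr).
\end{equation}
This is $O(z^{-k-1})$ if and only if $\mathcal{L}(y\Lambda_{k-1})=0$, that is, if and only if the coefficients of $\xi^{-k},\dots,\xi^{k-1}$ in $ye^{1/\xi}$ vanish. These equations are triangular and determine $y\in\Lambda_k$ from its two highest coefficients. A basis of solutions is
\[
y_j(\xi)=\xi^{k+j}\sum_{n=0}^{2k+j}\frac{(-1)^n}{n!\,\xi^n},\qquad j=0,1.
\]
The corresponding vector polynomials have leading coefficients $(1/(2k)!,0)^\tp$ and $(-1/(2k+1)!,1)^\tp$, which are independent. So there is no nonzero solution of degree less than $k$, and the block Hankel matrix is nonsingular. We take these two vector polynomials as the columns of $Q_k$.

Let $z$ range over a compact subset of $\mathbb{C}\setminus[-2,2]$, and write $\approx$ for equality up to $O(C^k/(2k)!)$ for some $C$. On compact sets avoiding $\xi=0$ we have $y_j(\xi)\approx\xi^{k+j}e^{-1/\xi}$. By \eqref{eq:rem} and the residue theorem, column $j$ of $FQ_k-P_k$ is
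\[
\mathcal{L}\Bigl(\frac{vy_j}{z-t}\Bigr)\approx\frac{1}{2\pi i}\oint_{\abs{\xi}=1}\frac{v(\xi)\xi^{k+j}\,d\xi}{(\xi-\zeta)(\zeta^{-1}-\xi)}
=\frac{v(\zeta)\zeta^{k+j}}{\zeta^{-1}-\zeta}\approx\frac{e^{1/\zeta}v(\zeta)y_j(\zeta)}{\zeta^{-1}-\zeta}.
\]
Since $v(\zeta)^\tp Q_k(z)=(y_0(\zeta),y_1(\zeta))$, this says $FQ_k-P_k\approx\Delta Q_k$. Moreover,
\[
\det Q_k(z)=\frac{y_0(\zeta)y_1(\zeta^{-1})-y_1(\zeta)y_0(\zeta^{-1})}{\zeta^{-1}-\zeta}\approx e^{-z}.
\]
The entries of $Q_k(z)$ grow at most geometrically in $k$, so the same is true of $Q_k(z)^{-1}$. Hence $F-P_kQ_k^{-1}\approx\Delta$.
\end{proof}

For instance, $\sum_n3^{-n}A_n$ converges in the conventional sense, yet its matrix Pad\'e approximants converge faster than geometrically to a different matrix. Comparing successive approximants would not reveal the error. Since the cut is real, Theorems~\ref{thm:stahl} and~\ref{thm:point} apply to the same series with the unweighted Frobenius norm, and the windowed vector method gives the right sum.

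\section{From theory to computations}\label{sec:compute}

Algorithm~\ref{alg:eps} records the windowed method. By Lemma~\ref{lem:adm}, weights drawn once from a distribution with a density are admissible with probability one for any given branched Stahl series. Once the terms are available, the algorithm performs $k(2k+1)$ updates, each costing $O((\ell+1)d^2)$ arithmetic operations. It multiplies and inverts no matrices.

\begin{algorithm}[htb]
\caption{Windowed vector $\varepsilon$-algorithm}\label{alg:eps}
\begin{algorithmic}[1]
\Require $k$, $\ell=\lceil\eta k\rceil$, terms $A_0,\dots,A_{2k+\ell}$, weights $\omega$;
\State compute $\tau$ from \eqref{eq:choice} and the partial sums $S_0,\dots,S_{2k+\ell}$;
\State set $\varepsilon_{-1}^{(n)}\leftarrow0$ and $\varepsilon_0^{(n)}\leftarrow(S_n,\tau S_{n+1},\dots,\tau^\ell S_{n+\ell})$ for $n=0,\dots,2k$;
\For{$j=0,\dots,2k-1$}
\For{$n=0,\dots,2k-j-1$}
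\State $Y\leftarrow\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}$;
\State $\varepsilon_{j+1}^{(n)}\leftarrow\varepsilon_{j-1}^{(n+1)}+Y/\norm{Y}^2$;
\EndFor
\EndFor
\Ensure the first block of $\varepsilon_{2k}^{(0)}$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:ident}, the output is $F_{k,\ell}(1)$ unless some $Y$ is zero. We have not excluded that event. If it occurs, $F_{k,\ell}$ can still be found from the linear system in Lemma~\ref{lem:triple}, and our theorems apply to any nonzero solution. All of these statements refer to exact arithmetic.

\section{Conclusion}\label{sec:conclusion}

For Stahl series, the vector $\varepsilon$-algorithm has the same convergence in capacity as scalar Pad\'e approximation, provided that the weights are admissible in the branched case. In that case, windows turn it into a summation method that converges geometrically at every real point off the cuts. Matrix Pad\'e approximation satisfies no such theorem. We mention four questions that remain.

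The first concerns weights that are not admissible. The example after Theorem~\ref{thm:stahl} shows that the rate can change, but we do not know whether convergence in capacity on the real axis can fail.

The second concerns the window length. Our proof gives $\ell_k^*=o(k)$ by compactness and yields no explicit constants. It would be useful to know whether a bounded window suffices for algebraic series.

The third is to characterize the Stahl series whose matrix Pad\'e approximants do converge to the right function. Theorem~\ref{thm:fail} shows that a real cut and an invertible symmetric jump are not enough.

The last is the effect of rounding errors on Algorithm~\ref{alg:eps}. This is the counterpart, for a nonlinear method, of the question about conditioning raised in \cite{WLL}.

\end{document}
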